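# A short proof of the characterization of half-radial matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonzero complex square matrix $A$ is half-radial if its 2-norm is twice its numerical radius $r(A)$. Hnětynková and Tichý described such matrices by seven equivalent conditions. We derive the full equivalence from two sum-of-squares identities. The first is the parallelogram law, which gives the block structure. The second determines the relevant maximizers of $|\langle Az,z\rangle|$. We also give a short, self-contained proof of their characterization of the nonzero matrices with $\|A^k\|=2r(A)^k$, without assuming Crabb's theorem or the power inequality.

## 1. Introduction

Let $\langle z,w\rangle=w^*z$ be the inner product of $\mathbb C^n$, and let $\|\cdot\|$ stand for the Euclidean norm and the induced matrix norm. The *field of values* and the *numerical radius* of $A\in\mathbb C^{n\times n}$ are
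$$
W(A)=\{\langle Az,z\rangle:\|z\|=1\},\qquad r(A)=\max_{\zeta\in W(A)}|\zeta|.
$$
Every matrix satisfies $\|A\|\le 2r(A)$, and our subject is the case of equality.

Williams and Crimmins [11] proved that equality forces a nonzero matrix to have a $2\times2$ nilpotent direct summand; see also [6, Theorem 1.3-5]. Crabb [3] extended this to powers, and Gau and Wu [5] extended it to inner functions. Other routes to the $2\times2$ summand use tensor products [4, Theorem 2.10] or square-function estimates [1]. Hnětynková and Tichý [7, Theorem 9] gave a characterization by seven conditions, which also describes the maximum singular vectors and a distinguished set of maximizers. Their proof, the only one of the whole statement known to us, goes through six lemmas. Using Crabb's theorem, they also characterized equality for powers [7, Theorem 14].

We reprove both theorems in full, from elementary linear algebra. One ingredient is Kittaneh's inequality $\|A^*A+AA^*\|\le4r(A)^2$ [9], whose short proof we include. Bhunia and Paul [2] have already applied it to the equality case, obtaining $\|A^*A+AA^*\|=\|A\|^2$. We evaluate it on singular vectors, where it gives all the nilpotent blocks at once. The other ingredient is identity (5) below, which settles the conditions on maximizers.

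Section 2 fixes notation and proves Kittaneh's inequality. Section 3 proves the seven-condition theorem, and Section 4 treats powers. Section 5 compares the proofs with the earlier ones.

## 2. Preliminaries

We use three textbook facts.

- **(F1)** A Hermitian matrix $H$ satisfies $\|H\|=r(H)$.
- **(F2)** If $H$ is positive semidefinite and $\langle Hx,x\rangle=0$, then $Hx=0$.
- **(F3)** A subspace invariant under both $A$ and $A^*$ splits $A$, up to unitary similarity, as $C\oplus B$. Moreover, $r(C\oplus B)=\max\{r(C),r(B)\}$, and likewise for the norm.

A block $B$ may be empty, in which case $\|B\|=r(B)=0$.

**Lemma 1** (Kittaneh [9]). *For all $A\in\mathbb C^{n\times n}$ and $x\in\mathbb C^n$,*
$$
\|Ax\|^2+\|A^*x\|^2\le 4r(A)^2\|x\|^2. \tag{1}
$$
*In particular, $\|A\|\le 2r(A)$.*

*Proof.* The Hermitian matrices $A+A^*$ and $\mathbf i(A-A^*)$ have quadratic forms $2\operatorname{Re}\langle Az,z\rangle$ and $-2\operatorname{Im}\langle Az,z\rangle$. By (F1), both have norm at most $2r(A)$. The parallelogram law gives
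$$
2\|Ax\|^2+2\|A^*x\|^2=\|(A+A^*)x\|^2+\|(A-A^*)x\|^2\le 8r(A)^2\|x\|^2. \qquad\square
$$

Write $\mathcal R(\cdot)$ for the range and $\mathcal N(\cdot)$ for the null space. Each $z\in\mathbb C^n$ has a unique orthogonal decomposition
$$
z=x+y,\qquad x\in\mathcal R(A^*),\quad y\in\mathcal N(A). \tag{2}
$$
The maximum right singular subspace is
$$
\mathcal V_{\max}(A)=\{v:\|Av\|=\|A\|\|v\|\}=\mathcal N(\|A\|^2I-A^*A),
$$
where the second equality follows from (F2). This subspace is never $\{0\}$. Finally, let
$$
J=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad\text{so that}\qquad r(J)=\max_{|a|^2+|b|^2=1}|ab|=\tfrac12 .
$$

**Definition** ([7]). A matrix $A\neq0$ is *half-radial* if $\|A\|=2r(A)$.

## 3. Equivalent conditions for half-radial matrices

For $A\ne0$, and with $x$ as in (2), the two sets studied in [7] are
$$
\Theta_A=\{z:\ \|z\|=1,\ |\langle Az,z\rangle|=r(A),\ \langle Ax,x\rangle=0\},
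$$
$$
\Omega_A=\Big\{\tfrac1{\sqrt2}\Big(e^{\mathbf i\alpha}v+e^{\mathbf i\beta}\tfrac{Av}{\|A\|}\Big):\ v\in\mathcal V_{\max}(A),\ \|v\|=1,\ \alpha,\beta\in\mathbb R\Big\}.
$$

### 3.1. Singular vectors

**Lemma 2.** *Let $\|A\|=2r(A)=1$, let $v\in\mathcal V_{\max}(A)$ be a unit vector, and put $u=Av$. Then $u,v$ are orthonormal and*
$$
Av=u,\qquad A^*u=v,\qquad Au=0,\qquad A^*v=0. \tag{3}
$$

*Proof.* The definition of $\mathcal V_{\max}(A)$ gives $\|u\|=1$ and $A^*u=v$. At $u$ and at $v$, inequality (1) reads $\|Au\|^2+1\le1$ and $1+\|A^*v\|^2\le1$. This proves (3), and then $\langle u,v\rangle=\langle v,A^*v\rangle=0$. $\square$

In particular, in the setting of Lemma 2,
$$
\langle Az,z\rangle=a\bar b\qquad\text{for } z=av+bu. \tag{4}
$$

### 3.2. Maximizers

**Lemma 3.** *If $\|A\|=1$ and $z\in\Theta_A$, then $r(A)=\frac12$ and $z\in\Omega_A$.*

*Proof.* Write $z=x+y$ as in (2). Since $Ay=0$ and $\langle Ax,x\rangle=0$, we have $\langle Az,z\rangle=\langle Ax,y\rangle$. Choose $|\omega|=1$ with $\langle\omega Ax,y\rangle=r(A)$. Expanding the square and using $\|x\|^2+\|y\|^2=1$ gives
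$$
\|y-\omega Ax\|^2+\big(\|x\|^2-\|Ax\|^2\big)=1-2r(A). \tag{5}
$$
Both terms on the left are nonnegative, while the right side is nonpositive by Lemma 1. So all three vanish: $y=\omega Ax$, $x\in\mathcal V_{\max}(A)$ and $r(A)=\frac12$. Then $\|y\|=\|x\|$, so $v=\sqrt2\,x$ is a unit vector and $z=(v+\omega Av)/\sqrt2\in\Omega_A$. $\square$

### 3.3. Block structure and the characterization

**Theorem 4** ([7, Theorem 9]). *For a nonzero $A\in\mathbb C^{n\times n}$, the following are equivalent.*

1. *$\|A\|=2r(A)$.*
2. *$\Theta_A\neq\emptyset$.*
3. *$\Theta_A=\Omega_A$.*
4. *Every unit vector $v\in\mathcal V_{\max}(A)$ satisfies*
$$
\begin{gathered}
v\in\mathcal R(A^*)\cap\mathcal N(A^*),\qquad Av\in\mathcal R(A)\cap\mathcal N(A),\\
|\langle Az,z\rangle|=r(A)\quad\text{for}\quad z=\tfrac1{\sqrt2}\big(v+\tfrac{Av}{\|A\|}\big).
\end{gathered}\tag{6}
$$
5. *Some unit vector $v\in\mathcal V_{\max}(A)$ satisfies (6).*
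6. *$A$ is unitarily similar to $(\|A\|I_m\otimes J)\oplus B$, where $m=\dim\mathcal V_{\max}(A)$, $\|B\|<\|A\|$ and $r(B)\le\frac12\|A\|$.*
7. *$W(A)$ is the closed disk of radius $\frac12\|A\|$ centered at $0$.*

*Proof.* All conditions are invariant under positive scaling, so let $\|A\|=1$.

*Condition 1 implies 3, 4 and 7.* Take any $u,v$ as in Lemma 2, and let $z=av+bu$ with $|a|^2+|b|^2=1$.

- Relations (3), together with (4) for $a=b=1/\sqrt2$, give condition 4.
- By (3), the vector $z$ has $x=av$ in (2), and $\langle Ax,x\rangle=0$. So (4) with $|a|=|b|$ gives $\Omega_A\subseteq\Theta_A$. Lemma 3 gives the reverse inclusion, hence condition 3.
- The numbers $a\bar b$ fill the disk $|\zeta|\le\frac12=r(A)$, so (4) gives condition 7.

*Condition 1 implies 6.* Let $v_1,\dots,v_m$ be an orthonormal basis of $\mathcal V_{\max}(A)$ and put $u_i=Av_i$. By (3),
$$
\langle u_i,u_j\rangle=\langle v_i,v_j\rangle,\qquad \langle u_i,v_j\rangle=\langle v_i,A^*v_j\rangle=0 .
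$$
Thus $u_1,v_1,\dots,u_m,v_m$ are orthonormal. Again by (3), their span is invariant under $A$ and $A^*$, and $A$ acts on it as $I_m\otimes J$. The complementary block $B$ has $r(B)\le r(A)=\frac12$. It acts on a space orthogonal to $\mathcal V_{\max}(A)$, so $\|B\|<1$.

*Each condition implies 1.* We have $4\Rightarrow5$ and $3\Rightarrow2$ because $\mathcal V_{\max}(A)\ne\{0\}$. If $v$ satisfies (6), then the vector $z$ in (6) decomposes as $x=v/\sqrt2$, $y=Av/\sqrt2$. Hence $\|z\|=1$ and $\langle Ax,x\rangle=\langle x,A^*x\rangle=0$, which proves $5\Rightarrow2$. Lemma 3 gives $2\Rightarrow1$. Finally, $6\Rightarrow1$ by (F3) and $r(J)=\frac12$, and $7\Rightarrow1$ by the definition of $r(A)$. $\square$

## 4. Equality for monomials in Crouzeix's inequality

Crouzeix's inequality $\|p(A)\|\le2\max_{W(A)}|p|$ for polynomials $p$ was proved by Jin [8] and by Lorist and Schwenninger [10]. Åhag, Czyż and Virtanen [1, Theorem 12.2] reduce its nontrivial equality cases, after a translation, to monomials, and then apply [7, Theorem 14]. We now prove that theorem directly, using none of these results.

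Let $C_k$ be the Crabb–Choi–Crouzeix matrix of order $k+1$. That is, $C_1=2J$, and for $k\ge2$ the only nonzero entries of $C_k$ form the superdiagonal $(\sqrt2,1,\dots,1,\sqrt2)$. In both cases $C_k^ke_{k+1}=2e_1$.

The next lemma is the matrix form of Crabb's theorem [3, Theorem 2]. The idea of testing the numerical radius on a trigonometric combination of the vectors $A^jv$ and averaging over the circle is, as we recall it, Crabb's. Related test vectors appear in [4]. Here the equality case is read off from a single kernel equation.

**Lemma 5.** *Let $r(A)\le1$, $\|v\|=1$ and $k\ge1$. Then $\|A^kv\|\le2$. If equality holds, then $A$ is unitarily similar to $C_k\oplus B$ for some $B$.*

*Proof.* Put $x_j=A^jv$ for $0\le j<k$, put $x_k=\frac12A^kv$, and let $x_j=0$ for all other integers $j$. For $|\omega|=1$, define
$$
q(\omega)=\sum_j\omega^jx_j,\qquad H(\omega)=2I-\omega A-\bar\omega A^*.
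$$
The matrix $H(\omega)$ is positive semidefinite because $r(A)\le1$. Telescoping gives
$$
(I-\omega A)q(\omega)=v-\omega^kx_k-\omega^{k+1}Ax_k .
$$
The powers of $\omega$ are orthonormal on the unit circle. Therefore the continuous nonnegative function
$$
\langle H(\omega)q(\omega),q(\omega)\rangle=2\operatorname{Re}\langle(I-\omega A)q(\omega),q(\omega)\rangle
$$
has mean value $2(1-\|x_k\|^2)$. Hence $\|x_k\|\le1$, which is the asserted inequality.

Suppose that $\|x_k\|=1$. Then this function vanishes identically, and (F2) gives $H(\omega)q(\omega)=0$ for all $|\omega|=1$. Comparing coefficients, we obtain
$$
2x_j=Ax_{j-1}+A^*x_{j+1}\qquad(j\in\mathbb Z).
$$
The indices $j=k+1$, $j=-1$, $j=0$ and $1\le j<k$ give, respectively,
$$
Ax_k=0,\qquad A^*v=0,\qquad A^*x_1=2v,\qquad A^*x_{j+1}=x_j. \tag{7}
$$
So the span of $x_0,\dots,x_k$ is invariant under $A$ and $A^*$. Moreover, (7) gives $(A^*)^jx_j=2v$ for $1\le j\le k$, and $(A^*)^ix_j=0$ for $i>j$. Since
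$$
\langle A^iv,x_j\rangle=\langle v,(A^*)^ix_j\rangle,
$$
the vectors $x_j$ are mutually orthogonal, and $\|x_j\|^2=2$ for $1\le j<k$. Thus
$$
x_k,\ \frac{x_{k-1}}{\sqrt2},\ \dots,\ \frac{x_1}{\sqrt2},\ x_0
$$
is an orthonormal basis of the span; for $k=1$ it is just $x_1,x_0$. By the definition of the $x_j$ and by $Ax_k=0$, the matrix of $A$ in this basis is $C_k$. Now apply (F3). $\square$

**Theorem 6** ([7, Theorem 14]). *Let $A\in\mathbb C^{n\times n}$ be nonzero and let $k\ge1$. Then*
$$
\|A^k\|=2\max_{\zeta\in W(A)}|\zeta^k|
$$
*if and only if $k\le n-1$ and $A$ is unitarily similar to $r(A)(C_k\oplus B)$, where $B$ has order $n-k-1$, $r(B)\le1$ and $\|B^k\|\le2$.*

*Proof.* By Lemma 1 we have $r(A)>0$, so we may scale to $r(A)=1$. The equality then reads $\|A^k\|=2$. If it holds, apply Lemma 5 to a unit vector $v$ with $\|A^kv\|=2$. The resulting block $B$ satisfies $r(B)\le r(A)=1$ and $\|B^k\|\le\|A^k\|=2$. Conversely, the block form gives $\|A^k\|\ge\|C_k^ke_{k+1}\|=2$, while Lemma 5 gives $\|A^k\|\le2$. $\square$

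## 5. Conclusions

The proof of Theorem 4 shortens the earlier one in three places.

- The argument of [7, Lemma 4], which follows [6], expands $\|(e^{\mathbf i\theta}A+e^{-\mathbf i\theta}A^*)u\|^2$ and removes a cross term by varying $\theta$. In (1) the cross terms cancel, so Lemma 2 needs only two substitutions.
- Identity (5) replaces the chain of inequalities in [7, Lemma 3] and the analysis of its equality cases in [7, Lemma 7].
- Formula (4) gives the maximizers and the disk together. Neither the convexity of $W(A)$ nor a formula for the field of values of a direct sum is needed.

The proof of Theorem 6 in [7] assumes Crabb's theorem and the power inequality $r(A^k)\le r(A)^k$. Here both are replaced by the equation $H(\omega)q(\omega)=0$, whose coefficients give invariance, orthogonality and the entries of $C_k$. We have not compared Lemma 5 line by line with Crabb's original proof, and we claim no priority for it. Theorem 4 does not depend on that lemma.
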